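# Canonical Ordering of Point Clouds in Optimal Time and a Permutation-Invariant Superposition Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A geometric Kolmogorov-Arnold network describes $m$ points of $\mathbb R^n$ by $O(m)$ invariant features, but these features depend on the order in which the points are listed. We prove that this dependence can be removed, with no loss of information, at the cost of sorting. For every fixed dimension and every semialgebraic group $G$ of affine maps, a deterministic algorithm puts any $m$ points in a canonical order with $O(m\log m)$ operations on real numbers. The theorem covers the orthogonal, Euclidean, Lorentz, Poincaré and general linear groups, and it makes no genericity assumption. For the Euclidean group it proves the conjecture that congruence of point sets can be tested in $O(m\log m)$ time in every fixed dimension, which is optimal. As an application, we obtain a superposition formula on $mn$ scalar products that is rotation and permutation invariant by construction and represents every continuous invariant function exactly.

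## 1 Introduction

Kolmogorov-Arnold Networks (KANs) [23] rest on the theorem that a continuous function of several variables is a finite superposition of univariate functions and addition [22]. In physics, the input is often a cloud of $m$ particles. The output must not change when the particles are relabeled or moved together by a symmetry group.

Scalar products handle rotations [25], but there are $m^2$ of them. Alesiani, Maruyama, Christiansen and Zaverkin [1] reduce this number to $mn$ by keeping only the products with $n$ spanning *anchor* points. Their formula is universal, but the anchors and the order of the features depend on the labels.

For permutation invariance, they return to a sum over all pairs and leave its universality open. That form is not universal. The sets $\{0,1,4,10,12,17\}$ and $\{0,1,8,11,13,17\}$ have the same differences [8]. Used as angles in degrees, they give incongruent sets of unit vectors with the same multiset of scalar products.

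The underlying question is whether permutation invariance, completeness and nearly linear cost can be had together. A positive answer must solve a classical problem, because complete features decide whether two point sets are congruent. An $O(m\log m)$ congruence test has been conjectured to exist in every fixed dimension (see [10, 21]). To our knowledge, it was known only for $n\le4$.

Our contributions are:

- We compute a canonical order in $O(m\log m)$ time for every fixed semialgebraic group of affine maps (Theorem 4.1).
- We deduce an optimal congruence test in every fixed dimension (Corollary 4.2).
- We give a universal geometric superposition formula that is permutation invariant for every choice of its univariate functions (Theorem 5.1).

The supplementary material contains the proofs.

## 2 Related Works

**Symmetry preserving architectures.** Canonicalization [20] and frame averaging [24] turn an arbitrary model into an invariant one. For several natural actions, no canonicalization can be continuous [17]. A linear number of invariant features suffices outside an exceptional set of clouds [9]. Completeness on all clouds is achieved by Weisfeiler-Leman methods [14, 19], which in dimension $n$ process $m^{n-1}$ tuples.

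**Congruence testing.** Time $O(m\log m)$ was reached in dimension three by Atkinson [5] and by Alt, Mehlhorn, Wagener and Welzl [3]. Kim and Rote [21] reached it in dimension four. Table 1 lists the bounds known to us in higher dimensions. For real coordinates, their exponents grow with $n$.

**Origins of the method.** The closest work is [21], which uses the special geometry of the three-sphere. From it and from [2, 5, 10] we take the use of closest pairs, pruning to a smallest class, and the transfer of data onto a smaller set by colors. Canonical cosets come from graph canonization [6]. The passage from equal neighborhoods to a group action is in the spirit of the local theorem of Delone et al. [15]. Reducing linear equivalence to orthogonal equivalence by the second moment is standard [11]. The new step is to take closest pairs of *cosets of a growing finite group*, which requires no classification of symmetric configurations.

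## 3 Background

**Equivariance and invariance.** A cloud is a tuple $X=(x_1,\dots,x_m)\in(\mathbb R^n)^m$, with repetitions allowed. For $g\in G$ and $\pi\in S_m$, write
$$gX=(gx_1,\dots,gx_m),\qquad X_\pi=(x_{\pi(1)},\dots,x_{\pi(m)}).$$
Two clouds are *equivalent* if $X'=gX_\pi$ for some $g$ and $\pi$. A function is *invariant* if it agrees on equivalent clouds. A map $F$ from clouds to clouds is *equivariant* if $F(gX_\pi)=gF(X)_\pi$.

**Groups.** A group of affine maps is *semialgebraic* if it is defined by finitely many polynomial equations and inequalities. Examples are $O(n)$, $SO(n)$, $E(n)$, $O(1,n-1)$, $SO(1,n-1)^+$, the Poincaré group and $GL(n)$. Particles that carry species labels, covectors or tensors are included by enlarging $n$.

**Model of computation.** We use the real RAM with unit cost for arithmetic, comparisons, and real roots of polynomials of bounded degree. Roots provide, for example, the eigenvectors of matrices of bounded size. Implied constants depend only on $n$ and $G$.

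**Table 1.** Time to decide whether two clouds are equivalent.

| Version | Time | Setting |
|---|---|---|
| Alt et al. [3] | $O(m^{n-2}\log m)$ | Euclidean, $n\ge3$ |
| Akutsu, with an idea of Matoušek [2] | $m^{n/4+O(1)}$ | Euclidean, randomized |
| Brass and Knauer [10] | $O(m^{\lceil n/3\rceil}\log m)$ | Euclidean |
| Arvind and Rattan [4] | $2^{O(n\log n)}\,\mathrm{poly}(\text{input size})$ | Euclidean, rational input |
| Kim and Rote [21] | $O(m\log m)$ | Euclidean, $n=4$ |
| **This work** | $O(m\log m)$ | every $n$, every semialgebraic $G$ |

## 4 Canonical Ordering Theorem

> **Theorem 4.1 (Canonical ordering).** Fix $n$ and a semialgebraic group $G$ of affine maps of $\mathbb R^n$. A deterministic algorithm computes, for every cloud $X$ of $m$ points, a permutation $\pi_X$ and a list $\Phi(X)$ of $O(m)$ real numbers in $O(m\log m)$ time, such that the following are equivalent:
>
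> 1. $X$ and $X'$ are equivalent;
> 2. $X'_{\pi_{X'}}=gX_{\pi_X}$ for some $g\in G$;
> 3. $\Phi(X)=\Phi(X')$.

> **Corollary 4.2 (Congruence).** In every fixed dimension, congruence of two sets of $m$ points can be decided deterministically in $O(m\log m)$ time. This bound is optimal.

The proof chooses a basis in which the coordinates of the cloud are canonical, and then sorts. It has three parts.

**From frames to a coset.** Suppose a set $A$ of candidate orthonormal frames is a union of cosets $aH$ of a finite group. Each frame records the nearest other cosets in its own coordinates. If two records differ, we discard at least half of $A$. If all records agree, then $A$ is a union of cosets of a larger group. In both cases we make progress, and eventually one coset remains (Proposition A.7).

**Large symmetry groups.** The candidate frames cannot always be listed. Regular polygons in $k$ mutually orthogonal planes, with $m/k$ vertices each, have at least $(m/k)^k$ symmetries. We therefore list frames in one subspace at a time, and store the resulting product groups by generators. By Jordan's theorem, boundedly many cosets of abelian groups suffice (Proposition A.8). Within each coset we canonicalize the whole cloud (Proposition A.10).

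**From $O(n)$ to general $G$.** The second moment of a cloud defines an inner product on its span. With this inner product, the first two parts commute with all of $GL(n)$. The group $G$ enters only in a last step, which concerns a single basis (Proposition A.11).

## 5 Ordered Geometric Superposition Networks

Theorem 4.1 supplies an input layer for any $G$-invariant model $h$. The function $X\mapsto h(X_{\pi_X})$ is also permutation invariant, and it equals $h$ if $h$ already was. Thus every universal $G$-invariant architecture becomes a universal $G\times S_m$-invariant architecture, at an additional cost of $O(m\log m)$.

For $O(n)$, we obtain the linear-feature formula of [1], now with permutation invariance and for clouds of any rank.

> **Theorem 5.1 (Invariant superposition).** Let $G=O(n)$ and $m\ge n\ge2$, and let $\Omega\subset\mathbb R^n$ be a closed ball centered at the origin. There is an order $\sigma=\sigma_X$, computable in $O(m\log m)$ time, such that the features
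> $$z_{ij}=\langle x_{\sigma(i)},x_{\sigma(j)}\rangle,\qquad 1\le i\le m,\quad 1\le j\le n,$$
> agree for two clouds exactly when the clouds are equivalent. Moreover, there are fixed continuous functions $\phi_{qij}$ such that every continuous invariant $f:\Omega^m\to\mathbb R$ has the form
> $$f(X)=\sum_{q=1}^{2mn+1}\psi_q\Big(\sum_{i=1}^m\sum_{j=1}^n\phi_{qij}(z_{ij})\Big)\tag{1}$$
> with continuous $\psi_q$.

**Equivariant functions.** The proof also produces a frame $Q_X\in O(n)$. Every continuous equivariant map on $\Omega^m$ satisfies $F(X)_{\sigma(i)}=Q_XF_i(z)$, where each coordinate of $F_i$ has the form (1).

**Translations.** Subtracting the centroid gives the corresponding representation of $E(n)$-invariant functions.

## 6 Conclusions

In fixed dimension, complete invariants for a geometric group and permutations together cost no more than sorting, up to a constant factor. The result concerns exact arithmetic, and its constants grow rapidly with $n$. We report no experiments.

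The time bound applies to the order and the features. Formula (1) still contains the usual quadratic number of inner functions. The features may also jump as the cloud moves, although (1) reproduces a continuous target exactly. We do not know whether continuous complete features can be computed in the same time.

---

# Supplementary Material

## A Main theorems for canonical ordering and superposition

We begin with the results that we quote. Matrices carry the Frobenius norm.

**Theorem A.1** [22]. For each cube in $\mathbb R^N$, $N\ge2$, there are continuous univariate functions $\phi_{qp}$ such that every continuous function on the cube equals $\sum_{q=1}^{2N+1}\psi_q(\sum_{p=1}^N\phi_{qp}(z_p))$ for some continuous $\psi_q$.

**Theorem A.2** [12]. Given $N$ points in a Euclidean space of fixed dimension, one can construct in $O(N\log N)$ time a graph on them with $O(N)$ edges, in which any two points are joined by a path of length at most $3/2$ times their distance. We call this graph a *spanner*.

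**Theorem A.3** (Frobenius; see [13, §36]). In a finite subgroup of $U(r)$, any two elements at distance less than $1/2$ from the identity commute.

We also use three standard facts about semialgebraic sets [16].

- The number of connected components is bounded in a semialgebraic family.
- A semialgebraic equivalence relation has a semialgebraic function whose fibers are its classes.
- By cell decomposition, a fixed semialgebraic function can be evaluated in $O(1)$ time in our model.

**Conventions.** Vectors, matrices and lists are compared lexicographically, using real and imaginary parts. A *colored set* is a finite set with an integer attached to each element. Its stabilizer must preserve these integers. A multiset is colored by its multiplicities. In time bounds, $\log N$ means $\log(2N)$.

By comparing volumes, a $\delta$-separated subset of a ball of radius $\lambda\delta$ in $\mathbb R^d$ has at most $(2\lambda+1)^d$ elements. We call this the *packing bound*.

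### A.1 Finite groups

**Lemma A.4 (Abelian orbits).** Let $D$ be a finite abelian group of matrices of bounded size, given by $O(1)$ generators. Let it act diagonally on $\mathbb C^s$, with $s=O(1)$, through characters that can be evaluated in $O(1)$ time. Let $\rho(v)$ be the element of $Dv$ whose list of arguments in $[0,2\pi)$ is least, where $\arg0=0$.

After $O(\log^2|D|)$ preprocessing, one can compute the following for any $v$ in $O(\log|D|)$ time: the vector $\rho(v)$, an element $u\in D$ with $v=u\rho(v)$, and $O(1)$ generators of the stabilizer of $v$.

*Proof.* First consider one character $\chi$, and put $q=|\chi(D)|$. The group
$$\widetilde D=\{(u,\alpha)\in D\times\mathbb R:\ \chi(u)=e^{i\alpha}\}$$
is generated by $(1,2\pi)$ and the pairs $(u,\arg\chi(u))$, where $u$ runs over the given generators. Its angles form the group $(2\pi/q)\mathbb Z$. For a pair with angle in $[0,2\pi]$, we store only $u$ and a flag that distinguishes $2\pi$ from $0$. Such angles can be compared and subtracted without trigonometric functions.

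Given angles $0<\alpha\le\beta\le2\pi$, we can reduce $\beta$ modulo $\alpha$ in $O(\log(\beta/\alpha))$ steps. We double $\alpha$ as long as the result is at most $\beta$, and then subtract the resulting multiples greedily. The test $2\alpha\le\beta$ is performed as $\alpha\le\beta-\alpha$.

Euclid's algorithm therefore converts the generators of $\widetilde D$, in $O(\log^2q)$ steps, into one pair of angle $2\pi/q$ and $O(1)$ pairs of angle $0$. The latter generate $\ker\chi$.

For each possible support $I\subset[s]$, apply this procedure to the coordinates $j\in I$ in increasing order, passing to the kernel each time. Given $v$ with support $I$, reduce its first nonzero coordinate modulo the first angle obtained, the next coordinate modulo the second angle, and so on. Each step minimizes one argument among the elements that preserve the earlier coordinates. This gives $\rho(v)$ and $u$. The last kernel is the stabilizer. ∎

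The function $\rho$ does not depend on the generators. If a group of diagonal matrices is given as a list, generators are found in linear time. For each $j$, consider the elements whose first $j-1$ entries are $1$, and take one whose $j$th entry has least positive argument, if there is one.

**Lemma A.5 (Labels for cosets).** Let a finite group $H\le U(r)$ be given as a list. In $O(|H|\log|H|)$ time one can compute a unitary matrix $E_H$ such that
$$H_0=\{h\in H:\ E_H^{-1}hE_H\text{ is diagonal}\}$$
has index $O(1)$ in $H$. Afterwards, for any $g\in U(r)$, one can compute in $O(\log|H|)$ time a matrix $\lambda_H(g)$ such that
$$\lambda_H(g)=\lambda_H(g')\iff gH=g'H.$$
Both $E_H$ and the function $\lambda_H$ depend only on the set $H$.

*Proof.* Sort $H$. The elements at distance less than $1/2$ from the identity commute by Theorem A.3. Scan them in order to extract a basis of their linear span. Diagonalize these at most $r^2$ commuting unitary matrices simultaneously by a fixed rule. This defines $E_H$.

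The subgroup $H_0$ contains every element at distance less than $1/2$ from the identity. Representatives of its cosets are thus $1/2$-separated, and the packing bound limits their number. Representatives $t$ with $H=\bigsqcup_tH_0t$ are found by one more scan.

The diagonal group $E_H^{-1}H_0E_H$ acts on matrices by left multiplication, and this action is diagonal on their entries. With $\rho$ from Lemma A.4, set
$$\lambda_H(g)=\min_t\rho(E_H^{-1}tg^{-1}).$$
This is an element of the set $E_H^{-1}Hg^{-1}$ that depends only on that set and on $H$. It therefore labels the coset $gH$. ∎

### A.2 Extracting a coset

**Lemma A.6 (Closest orbits).** Let $A$ be a set of $N$ points in fixed dimension, given with a spanner. Suppose $A$ is given with a partition into at least two classes of equal size, which are orbits of a group of isometries. Let $\delta$ be the least distance between different classes, and call two classes *adjacent* if their distance is $\delta$. Then each class has $O(1)$ adjacent classes, and all adjacencies can be computed in $O(N)$ time.

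*Proof.* Fix a class $C$ and a point $a\in C$. The group is transitive on $C$ and preserves every class, so
$$\operatorname{dist}(C,C')=\operatorname{dist}(a,C').\tag{2}$$
From each class within distance $9\delta/4$ of $C$, choose a point nearest to $a$. These points are $\delta$-separated and lie in a ball of radius $9\delta/4$. Hence there are $O(1)$ such classes.

If two classes are adjacent, the spanner joins them by a path of length at most $3\delta/2$. Every edge between different classes has length at least $\delta$, so the path contains exactly one such edge. That edge joins the two classes directly.

Let $\delta'$ be the length of the shortest spanner edge between different classes. Then $\delta\le\delta'\le3\delta/2$. Collect the pairs of classes joined by an edge of length at most $3\delta'/2$. They include all adjacent pairs. Each class occurs in $O(1)$ of them, so duplicates are removed in constant time per edge.

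By (2), the exact distance of each collected pair is found by scanning one class. The total cost is $O(N)$, and we keep the pairs of least distance. ∎

The spanner need not be canonical, because the adjacency relation does not depend on it.

> **Proposition A.7 (Coset extraction).** Given a nonempty set $A\subset U(r)$ of $N$ matrices, one can compute in $O(N\log N)$ time a subset $\mathsf C(A)\subset A$ that is a left coset of a finite group, such that
> $$\mathsf C(gA)=g\,\mathsf C(A)\qquad(g\in U(r)).$$
> Either $\mathsf C(A)=A$ or $|\mathsf C(A)|\le N/2$.

*Proof.* The algorithm runs in phases. A phase begins by building a spanner for the current set $A$ and setting $H=\{1\}$. It then runs in rounds, maintaining a finite group $H$ with $AH=A$ and the partition of $A$ into cosets $aH$.

If there is only one coset, return it. Otherwise compute the adjacent cosets by Lemma A.6, which applies because right multiplication by $H$ is isometric. For $a\in A$, define
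$$S(a)=\bigcup_{C\text{ adjacent to }aH}a^{-1}C .$$
This is a union of $O(1)$ left cosets of $H$. Encode it by the sorted list of their labels from Lemma A.5. One encoding takes $O(\log|H|)$ time. There are two cases.

*(i) $S$ is not constant on $A$.* Partition $A$ by the value of $S$. Keep a smallest class, breaking ties by the least encoding, and begin a new phase. At most half of $A$ remains.

*(ii) $S$ is constant on $A$.* Its value $S$ is nonempty and disjoint from $H$, and $AS\subset A$. The monoid $H'$ generated by $H\cup S$ satisfies $AH'\subset A$. It is therefore finite, and hence a group. It contains $H$ properly, so $|H'|\ge2|H|$. The coset $aH'$ is the union of the cosets in the connected component of $aH$ in the adjacency graph. Compute these components, read off $H'$ from one of them, and begin a new round with $H'$.

*Equivariance.* Replace $A$ by $gA$. By induction on the steps, the group $H$ is the same in both runs. Distances are preserved, so $S_{gA}(ga)=S_A(a)$. The encodings depend only on $H$. Hence both runs take the same case and retain corresponding elements.

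*Time.* To choose between the cases, we do not compute all encodings. We have
$$S(ah)=h^{-1}S(a)\qquad(h\in H).$$
Choose coset representatives $a_1,a_2,\dots$, and test whether $S$ is constant on the union of $a_1H$ and these representatives. If it is, then
$$S(a_ih)=h^{-1}S(a_i)=h^{-1}S(a_1)=S(a_1h)=S(a_1),$$
so $S$ is constant on $A$.

A round, including the preprocessing of $H$, therefore costs
$$O\Big(|A|+\frac{|A|}{|H|}\log|H|+|H|\log|H|\Big)=O\big(|A|+|H|\log|H|\big).$$
Within a phase, $|H|$ at least doubles in each round and never exceeds $|A|$. The rounds thus cost $O(|A|\log|A|)$ in total. Computing and sorting all encodings in case (i) has the same cost and happens at most once per phase. Finally, $|A|$ at least halves between phases. ∎

### A.3 Reduction to abelian groups

An *abelian coset* is a pair $(aD,E)$, where $a\in O(r)$, the group $D\le O(r)$ is finite, and $E$ is a unitary matrix that diagonalizes $D$. We store $a$, $E$ and $O(1)$ generators of $D$.

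**Proposition A.8.** Let $Y$ be a set of at most $m$ vectors spanning $\mathbb R^r$. In $O(m\log m)$ time one can compute a nonempty family $\mathcal F(Y)$ of $O(1)$ abelian cosets, each with $|D|=O(m^r)$, such that for $g\in O(r)$,
$$\mathcal F(gY)=\{(gaD,E):\ (aD,E)\in\mathcal F(Y)\}.$$

*Proof.* We describe a procedure for a nonzero subspace $U$, starting with $U=\mathbb R^r$. A *$k$-frame* is a matrix with $k$ orthonormal columns in $U$.

Project $Y$ onto $U$, discard zero vectors and normalize. Since $Y$ spans $\mathbb R^r$, this gives a nonempty set $A_1$ of $1$-frames. Given a nonempty set $A_k$ of $O(m)$ $k$-frames, find by sorting the set of distinct projections
$$\mathcal P=\{aa^T:\ a\in A_k\}.$$

*Case 1: two distinct elements of $\mathcal P$ are at distance less than $1$.* Compute all closest pairs in $\mathcal P$ by Theorem A.2 and Lemma A.6, with the trivial group. Let $a\in A_k$, put $P=aa^T$, and let $P'$ be adjacent to $P$.

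We claim that $(I-P)P'a\ne0$. Since $\|P-P'\|<1$, the map $P'$ is injective on the image of $P$. The ranks are equal, so it maps that image onto the image of $P'$. If $(I-P)P'a$ vanished, the two images would coincide, contrary to $P\ne P'$.

Normalize the first nonzero column of $(I-P)P'a$ and append it to $a$. This column lies in $U$ and is orthogonal to the columns of $a$. Doing this for all such pairs $(a,P')$ gives a nonempty set $A_{k+1}$ of size $O(|A_k|)$. Continue with $A_{k+1}$.

*Case 2: $\mathcal P$ is $1$-separated.* This happens at the latest when $k=\dim U$. The packing bound gives $|\mathcal P|=O(1)$. For each $P\in\mathcal P$, let $A^P$ be the set of frames in $A_k$ with projection $P$, and choose $b\in A^P$. Then $b^TA^P\subset O(k)$. By Proposition A.7,
$$b\,\mathsf C(b^TA^P)=aH$$
for a finite group $H\le O(k)$ of order $O(m)$, and this set does not depend on $b$. Split it into $O(1)$ cosets of the abelian group $H_0$ from Lemma A.5. For each of them, repeat the procedure on $U\cap\ker P$, unless that space is zero.

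The recursion has depth at most $r$ and bounded branching. Along each branch, concatenate the frames. Let $D$ be the block diagonal product of the groups $H_0$, and let $E$ be the block diagonal sum of the matrices $E_H$. These abelian cosets form $\mathcal F(Y)$.

Replacing $Y$ by $gY$ multiplies every set of frames by $g$ and leaves every group $H$ unchanged. This proves equivariance. There are $O(1)$ steps, each of cost $O(m\log m)$. ∎

### A.4 Canonical forms under an abelian group

In this subsection, $D$ is a group of diagonal unitary matrices of bounded size. It has order $m^{O(1)}$ and is given by $O(1)$ generators. The outputs will depend only on $D$ as a set. Write $D_Y$ for the stabilizer of a colored set $Y$.

**Lemma A.9 (Free actions).** Let $Y$ be a nonempty colored set of at most $m$ vectors with no zero coordinate. In $O(m\log m)$ time one can list a coset $\mathsf K(D,Y)\subset D$ of $D_Y$ such that
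$$\mathsf K(D,gY)=g\,\mathsf K(D,Y)\qquad(g\in D).$$

*Proof.* By Lemma A.4, write each $y\in Y$ as $u(y)\rho(y)$. The element $u(y)\in D$ is unique, because no coordinate of $y$ vanishes. Let $A=\{u(y):y\in Y\}$. Attach to $a\in A$ the sorted list of pairs
$$\big(\rho(y),\operatorname{color}(y)\big)\qquad\text{with }u(y)=a.$$
The set $A$ with these lists determines $Y$. Replacing $Y$ by $gY$ translates $A$ by $g$ and leaves the lists unchanged. Color each element of $A$ by the rank of its list among the distinct lists. The construction is equivariant, and $D_A=D_Y$.

Let $A'$ be a smallest color class, with ties broken by the least color. Compute $\mathsf C(A')=aH$. Since $A'\subset D$, we have $H\le D$.

If $aH=A$, then $A$ has one color and its stabilizer is $H$. In this case return $aH$.

Otherwise $|H|\le|A|/2$, either because there are at least two colors or by the last assertion of Proposition A.7. Regard diagonal matrices as vectors, and return
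$$a\,\mathsf K(H,a^{-1}A).\tag{3}$$
The set that plays the role of $A$ in this recursive call lies in $H$. Its size is at most $|A|/2$, so the recursion terminates.

By induction on the depth of the recursion, (3) does not depend on the representative $a$ of $aH$, and it is equivariant. Every element of $D_A$ preserves $\mathsf C(A')=aH$. Since $D$ is abelian, this gives $D_A\le H$. The stabilizer of $a^{-1}A$ in $H$ is therefore $D_A=D_Y$, so (3) is a coset of $D_Y$.

One call costs $O(|Y|\log m+\log^2m)$, apart from the recursion. This includes sorting the lists: in merge sort, each comparison can be charged to the length of the list that is output, and the total length is $|Y|$. From the second call on, the input sizes decrease geometrically. ∎

**Proposition A.10.** Let $Y\subset\mathbb C^r$ be any colored set of at most $m$ vectors. In $O(m\log m)$ time one can compute a coset $uD_Y\subset D$, given by $u$ and $O(1)$ generators. Replacing $Y$ by $gY$, with $g\in D$, replaces this coset by $guD_Y$.

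*Proof.* For $I\subset[r]$, let $Y_I$ consist of the vectors with support $I$. The group preserves supports and fixes the zero vector. Process the nonempty sets $Y_I$, with $I\ne\varnothing$, in a fixed order of the supports. We maintain an equivariantly determined coset $uD'$, where $D'$ is the common stabilizer of the parts already processed. Initially this coset is $D$.

Let $p$ denote restriction to the coordinates in $I$. Replace $uD'$ by
$$u\,\big\{h\in D':\ p(h)\in\mathsf K\big(p(D'),\,p(u^{-1}Y_I)\big)\big\}.$$
By Lemma A.9, this set does not depend on the representative $u$ and is equivariant. It is a coset of the stabilizer of $Y_I$ in $D'$.

To represent it, apply Lemma A.4 to $D'$ and the indicator vector $\mathbf 1_I$. The stabilizer of $\mathbf 1_I$ is $\ker p$. An element of $p(D')$, viewed as a vector supported on $I$, lies in the orbit of $\mathbf 1_I$, so the lemma also provides a lift of it to $D'$. Lift one element of the listed coset and $O(1)$ generators of its group, and add the generators of $\ker p$.

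There are at most $2^r$ steps. At the end, $D'=D_Y$. ∎

### A.5 General groups

Let $G\le GL(n)$ be semialgebraic. It acts on the left on real $n\times r$ matrices, and $O(r)$ acts on the right. For each $r\le n$, fix a semialgebraic function $\iota$ whose fibers are the $G$-orbits.

**Proposition A.11.** Let $b\in\mathbb R^{n\times r}$. Let $D\le O(r)$ be a finite group, given by $O(1)$ generators and a diagonalizing unitary matrix $E$. In $O(\log^2|D|)$ time one can find $b^*\in bD$ such that the orbit $Gb^*$ depends only on $D$, $E$ and the set $GbD$.

*Proof.* Let $\mathbf G$ be the complex Zariski closure of $G$. The Zariski closure of $Gb$ is $\overline{\mathbf Gb}$. These varieties have bounded degree as $b$ varies, so there is a fixed $t$ such that each is cut out by polynomials of degree at most $t$ [18].

Let $R$ be the space of real polynomials of degree at most $t$ on $\mathbb R^{n\times r}$, with the inner product of the standard Gaussian measure. The group $O(r)$ acts orthogonally on $R$ by $(hp)(c)=p(ch)$. Let $w(b)$ be the orthogonal projection onto the subspace of polynomials that vanish on $Gb$. This is a fixed semialgebraic function of $b$, and
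$$w(gbh)=h^{-1}\cdot w(b)\qquad(g\in G,\ h\in O(r)),\tag{4}$$
where the dot denotes conjugation on $\operatorname{End}(R)$.

*Each fiber of $w$ contains $O(1)$ orbits of $G$.* Since $Gb$ consists of real points, $w(b)$ determines $\overline{\mathbf Gb}$. It then determines $\mathbf Gb$, because an orbit is open and dense in its closure. The group $G$ has the same dimension as $\mathbf G(\mathbb R)$, so its orbits are open in the manifold of real points of $\mathbf Gb$. Their number is at most the number of connected components of this manifold. These manifolds form a semialgebraic family, so that number is bounded.

The monomials in the entries of $cE$ form an eigenbasis for $D$ in $R\otimes\mathbb C$. The corresponding matrix units diagonalize its action on $\operatorname{End}(R)\otimes\mathbb C$. In these coordinates, apply Lemma A.4 to write $w(b)=u\cdot w_0$, with $w_0=\rho(w(b))$. The lemma also gives generators of the stabilizer $D'$ of $w_0$.

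By (4), the point $w_0$ depends only on $D$, $E$ and $GbD$. The $G$-orbits in $GbD$ on which $w=w_0$ are exactly the orbits $Gbuh$ with $h\in D'$. There are $O(1)$ of them. Enumerate them by starting from $bu$, multiplying on the right by generators of $D'$, and recognizing repetitions with $\iota$. Return a representative with least $\iota$. ∎

### A.6 Proof of Theorem 4.1

Replace each point $x$ by $(x,1)$ and increase $n$ by one. We may then assume that $G$ is linear and that $X$ spans a subspace of dimension $r\ge1$. If the columns of $b\in\mathbb R^{n\times r}$ form a basis of this subspace, write $b^{-1}X$ for the multiset of coordinate vectors in that basis.

**Step 1.** In $O(m)$ time, find $b_0\in\mathbb R^{n\times r}$ with
$$b_0b_0^T=\sum_{i=1}^m x_ix_i^T.$$
Its columns form a basis of the span, and it is unique up to right multiplication by $O(r)$. Apply Proposition A.8 to the underlying set of $b_0^{-1}X$, and multiply the resulting cosets on the left by $b_0$. We obtain $O(1)$ pairs $(bD,E)$.

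By equivariance, this family does not depend on the choice of $b_0$. It does not depend on the order of the points either. For $g\in GL(n)$, the matrix $gb_0$ is a valid choice for $gX$. The family for $gX$ therefore consists of the pairs $(gbD,E)$.

**Step 2.** For each pair, apply Proposition A.10 to $Y=b^{-1}X$, in the coordinates given by $E$. Replace $bD$ by $buD_Y$.

Changing the representative $b$ to $bh$ changes $Y$ to $h^{-1}Y$ and $uD_Y$ to $h^{-1}uD_Y$. Thus the new coset is well defined, and the family remains equivariant. All bases in one new coset give the same multiset of coordinates.

**Step 3.** Apply Proposition A.11 to each new coset to obtain a basis $b^*$. Form the record
$$\big(r,\ \operatorname{sort}((b^*)^{-1}X),\ \iota(b^*)\big).$$
Let $\Phi(X)$ be the least of these $O(1)$ records. Let $\pi_X$ sort the points by their coordinates in a basis $b^*$ that attains it. Ties occur only between equal points.

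Each step takes $O(m\log m)$ time. Equivalent clouds produce the same set of records, by Steps 1 and 2 and Proposition A.11. Hence statement 1 implies statement 3.

Suppose $\Phi(X)=\Phi(X')$, and let $b^*$ and $c^*$ be the bases selected for the two clouds. Then $c^*=gb^*$ for some $g\in G$, and the sorted coordinate lists $(y_1,\dots,y_m)$ agree. Consequently,
$$x'_{\pi_{X'}(i)}=c^*y_i=gb^*y_i=gx_{\pi_X(i)}\qquad(1\le i\le m).$$
Hence statement 3 implies statement 2. Statement 2 implies statement 1 by definition. ∎

### A.7 Proof of Theorem 5.1

Start from the order $\pi_X$ for $G=O(n)$. For $j=1,\dots,n$, consider the points in positions $j,\dots,m$. Swap into position $j$ the earliest one at greatest distance from the span of the first $j-1$ points. This takes $O(m)$ time and defines $\sigma$.

These choices depend only on the scalar products of $X_{\pi_X}$. By Theorem 4.1, equivalent clouds therefore have the same features $z$.

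Apply Gram-Schmidt to the first $n$ points. If one of the chosen distances is zero, all points already lie in the current span, and we complete the orthonormal basis arbitrarily. We obtain $Q_X\in O(n)$ and vectors $\ell_i\in\Omega$ with $x_{\sigma(i)}=Q_X\ell_i$. Their coordinates satisfy
$$\ell_{ij}=0\quad(i<j),\qquad |\ell_{ij}|\le\ell_{jj}\quad(i\ge j).\tag{5}$$
Let $\mathcal L\subset\Omega^m$ be the compact set of all tuples $L=(\ell_i)$ that satisfy (5).

The map $L\mapsto z=(\langle\ell_i,\ell_j\rangle)_{i\le m,\,j\le n}$ is injective on $\mathcal L$. Indeed, suppose the first $j-1$ coordinates of all points are known. Then
$$\ell_{ij}\ell_{jj}=z_{ij}-\sum_{k<j}\ell_{ik}\ell_{jk}.$$
Taking $i=j$ determines $\ell_{jj}\ge0$. If this number is positive, the equation determines every $\ell_{ij}$. If it is zero, every $\ell_{ij}$ vanishes by (5). In particular, clouds with the same features are equivalent.

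A continuous injection of a compact set into a Euclidean space is a homeomorphism onto its image. Hence, for a continuous invariant $f$, the value $f(X)=f(L)$ is a continuous function of $z\in z(\mathcal L)$. Extend it by Tietze's theorem to a cube containing $z(\mathcal L)$. Theorem A.1 now gives (1), with inner functions that do not depend on $f$.

For a continuous equivariant $F$, we have $F(X)_{\sigma(i)}=Q_XF(L)_i$. The same argument applies to each coordinate of $F(L)_i$. ∎

## B Complexity

The upper bound in Corollary 4.2 follows by comparing $\Phi(X)$ and $\Phi(X')$ for $G=E(n)$.

The matching lower bound is classical, and we recall it. Place two sets of $m-3$ numbers from $(0,1)$ on a coordinate axis, and add the points $-10,-9,10$ to both. The diameter is attained only by $\pm10$, and only $-10$ has a neighbor at distance $1$. A congruence must therefore fix the axis pointwise. The clouds are congruent exactly when the two sets of numbers are equal.

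Deciding set equality requires $\Omega(m\log m)$ steps in an algebraic computation tree [7]. The component count in that proof also allows roots of bounded degree, since each root adds one variable and boundedly many sign conditions of bounded degree. This completes the proof of Corollary 4.2. ∎
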